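# Can a Kohonen grid overlap itself?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alder, Togneri, Lai and Attikiouzel remarked that nothing stops a converged Kohonen grid from wrapping round a manifold with overlap. We show that, for a Gaussian neighbourhood, the free edge of the grid can stop it. An equilibrium which fits the data and has bounded local distortion is globally 1–1 outside a thin collar, provided the neighbourhood is narrow compared with the grid and wide compared with its mesh. This holds in every dimension and for every distribution of data on the manifold. It follows that no such equilibrium fits a whole 2-sphere, and that a closed surface covered by a smooth limit of them is a torus or a Klein bottle. We construct such equilibria on the circle and on products of circles. We also give a stable, doubly wound equilibrium which shows that a condition on the mesh is needed.

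## 0. Introduction

A chart on a manifold should have no folds, and it should give each point only one set of co-ordinates. The first requirement is local and the second global. An algorithm which acts on small neighbourhoods might be expected to meet the first and to ignore the second.

This is the view taken of Kohonen's algorithm [2] by Alder, Togneri, Lai and Attikiouzel [1]. They replace the grid by a $k$-cube, argue that a smooth limit of the process is an immersion, and accept that on a circle, a sphere or a torus the cube may lie over itself. We ask whether it really can. If a converged grid is locally 1–1, must it be globally 1–1?

The question does not arise in the best understood case, that of a chain on an interval [3, 4], where the two properties coincide. Folded stationary states exist even there [5], so some local hypothesis is needed. In higher dimensions, Ritter and Schulten [6] study stationary states on the assumption that the grid is already organised, and Fort and Pagès [4] construct product equilibria for product distributions; see the survey [7]. Grids without boundary have been proposed in order to avoid edge effects [8]. We know of no earlier result which excludes overlap. There are global injectivity theorems in elasticity [9, 10] and for harmonic maps [11], but these start from an injectivity assumption on or near the boundary. The boundary of a Kohonen grid is free, and the problem is to find out where it goes.

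We shall show that, for a Gaussian neighbourhood and under the quantitative hypotheses of Section 1, every part of the boundary lies near a piece of data which the grid does not cover. Global injectivity away from the boundary follows. We assume local regularity rather than derive it, and we do not use the Proposition of [1].

## 1. Converged states: overview

Let $M$ be a compact connected smooth $k$-manifold without boundary in $\mathbb R^n$, with geodesic distance $d$. The data may occupy any part of $M$. Bounded data in $\mathbb R^k$ are therefore included, since they lie on such a manifold in $\mathbb R^{k+1}$.

The *grid* $G$ is either $\{0,1/N,\dots,1\}^k$ or, as in [1], the whole cube $\mathbb I^k$. A *state* is a continuous map $f:G\to\mathbb R^n$. A *winner* for an attractor $a\in M$ is a point $y\in G$ minimising $|a-f(y)|$. Put $h(x)=e^{-|x|^2/2}$. Given attractors $a_r$, gains $A_r>0$ and widths $w_r$, the algorithm is

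$$f_{r+1}(x)=f_r(x)+A_r\,h\Big(\frac{x-y_r}{w_r}\Big)\,(a_r-f_r(x)),$$

where $y_r$ is a winner for $a_r$ in the state $f_r$.

Let $\mu$ be a probability measure on $M$. We call $f$ an *equilibrium* for $\mu$, of width $w$, if there is a probability measure $\sigma$ on $G\times M$, with second marginal $\mu$ and supported on pairs (winner, attractor), such that

$$\int h\Big(\frac{x-y}{w}\Big)(a-f(x))\,d\sigma(y,a)=0\qquad(x\in G).\tag{1}$$

Overlapping sheets may produce ties, and this definition allows them to be broken in any way.

Suppose that $w_r\to w>0$, that $\sum A_r=\infty$, and that $f_r\to f$ uniformly. Then $f$ is an equilibrium, whatever the sequence of attractors. To see this, add the first $R$ updates, divide by $\sum_{r\le R}A_r$, and take for $\sigma$ a weak limit point of the measures $\sum_{r\le R}A_r\delta_{(y_r,a_r)}/\sum_{r\le R}A_r$. We thus study convergence at a small positive width, and let the width tend to zero only afterwards.

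Write $W=Nw$ for the width measured in grid steps, with $W=\infty$ for the whole cube. We call an equilibrium *$L$-regular* if it has the following properties.

**(R1)** $L^{-1}|x-x'|\le|f(x)-f(x')|\le L|x-x'|$ whenever $x,x'\in G$ and $|x-x'|\le L^{25}w$.

**(R2)** Every point of $\operatorname{supp}\mu$ is within $Lw$ of $f(G)$.

The first is a quantitative form of 'locally 1–1'. For fixed $L$ it compares only points which are a bounded number of neighbourhood widths apart. The second says that the grid fits the data. We shall assume that

$$L\ge L_0(M),\qquad W\ge L^{30},\qquad w\le L^{-30},\tag{2}$$

where $L_0(M)$ is sufficiently large. We have not tried to make the exponents small.

Since $f(G)$ need not lie on $M$, and may be finite, we must say what overlap means. For $x\in\mathbb I^k$ let $\mathbb P_x$ be the probability measure proportional to $h((x-y)/w)\,d\sigma(y,a)$, with expectation $\mathbb E_x$. Put

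$$F(x)=\mathbb E_x\,a,\qquad \Phi=P\circ F,$$

where $P$ is the nearest point projection onto $M$. By (1), $F$ is a smooth extension of $f$. The map $\Phi$, which we shall see is well defined, is the numerical parametrisation.

## 2. Features of a regular equilibrium

In this section $f$ is $L$-regular and (2) holds. We divide all lengths, in the cube and in $\mathbb R^n$, by $w$. The cube becomes $D=[0,1/w]^k$, the width becomes 1, the mesh is at most $L^{-30}$, and (R1) holds up to distance $\delta=L^{25}$. Positive constants $c,C$ depend only on $k$, and we enlarge $L_0$ as required. By (R2), $|a-f(y)|\le L$ on $\operatorname{supp}\sigma$. Moving parallel to the axes shows that $f$ is $\sqrt kL$-Lipschitz on all of $G$.

Let $\Pi_b$ be the orthogonal projection onto the tangent space of $M$ at $b$, and put $\varepsilon=L^{-29}$. The map $P$ is smooth within distance $1/\varepsilon$ of $M$. For $u$ in that region and $a,a',b\in M$,

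$$\begin{aligned}\|DP(u)-\Pi_{P(u)}\|&\le\varepsilon|u-P(u)|,\\ |(1-\Pi_b)(a-a')|&\le\varepsilon\,(|a-b|+|a'-b|)\,|a-a'|.\end{aligned}\tag{3}$$

Also $d(a,a')\le2|a-a'|$ if $|a-a'|\le1/\varepsilon$. Before rescaling, these are standard facts about a compact smooth submanifold, with a constant depending on $M$ in place of $\varepsilon$. Rescaling multiplies that constant by $w$.

The first difficulty is that a sheet lying over another may win very little of the data. We have no useful lower bound on its share. Nevertheless, each grid point is governed by winners near to it.

**Lemma 1.** *For all $z\in D$ and $t\ge CL^2$, we have $\mathbb P_z(|y-z|\ge t)\le e^{-t^2/4}$.*

**Proof.** We use an exponential weight, as in the classical estimates of Hopf and Carleman. Put $\lambda=C_0L^2$, with $C_0\ge4$ to be chosen. Let

$$U(x)=\begin{cases}\frac12|x-z|^2,&|x-z|\le\lambda,\\ \lambda|x-z|-\frac12\lambda^2,&|x-z|>\lambda.\end{cases}$$

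This function is convex, and $T(x)=x+\nabla U(x)$ is 2-Lipschitz.

For $y\in G$, the function $V_y(x)=\frac12|x-y|^2+U(x)$ is least at the point $\hat y$ with $T(\hat y)=y$. This point lies on the segment $[z,y]$, hence in $D$, and $|\hat y-y|=\lambda$ if $|y-z|\ge2\lambda$. We have

$$\tfrac12|x-\hat y|^2\le V_y(x)-V_y(\hat y)\le|x-\hat y|^2,\qquad 0\le V_y(\hat y)\le\lambda|y-z|.$$

Let $dx$ be Lebesgue measure if $G=D$, and $W^{-k}$ times counting measure otherwise. Put $Z(y)=\int_Ge^{-V_y(x)}dx$. The inequalities above give $ce^{-\lambda|y-z|}\le Z(y)\le C$. They also show that the probability measure $e^{-V_y}dx/Z(y)$ has second moment about $\hat y$ at most $C$, and gives mass at least $c$ to the unit ball about $\hat y$. These constants do not depend on $C_0$.

For $x\in G$ let $x^*$ be a point of $G$ nearest to $T(x)$. For every $y\in G$,

$$|x^*-y|\le2|T(x)-y|\le4|x-\hat y|,$$

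so $|f(x^*)-a|\le CL(1+|x-\hat y|)$ on $\operatorname{supp}\sigma$. Take the scalar product of (1) with $e^{-U(x)}(f(x)-f(x^*))$ and integrate over $G$. Since

$$2(f(x)-f(x^*))\cdot(f(x)-a)\ge|f(x)-a|^2-|f(x^*)-a|^2,$$

we obtain

$$\iint e^{-V_y(x)}|f(x)-a|^2\,dx\,d\sigma\le CL^2\int Z\,d\nu,\tag{4}$$

where $\nu$ is the first marginal of $\sigma$.

If $|y-z|\ge2\lambda$ and $|x-\hat y|\le1$, then (R1) gives $|f(x)-a|\ge(\lambda-1)/L-L\ge C_0L/2$. The left side of (4) is therefore at least $cC_0^2L^2\int_{|y-z|\ge2\lambda}Z\,d\nu$. Fix $C_0$ so large that this forces the last integral to be at most half of $\int Z\,d\nu$. Then

$$\int e^{-\lambda|y-z|}d\nu\le C\,\nu(B(z,2\lambda))\le Ce^{2\lambda^2}\int h(z-y)\,d\nu .$$

For $t\ge10\lambda$ it follows that $\mathbb P_z(|y-z|\ge t)\le Ce^{2\lambda^2+\lambda t-t^2/2}\le e^{-t^2/4}$. ∎

Write $\|\cdot\|_j$ for the norm in $L^j(\mathbb P_x)$. If $x'$ is a grid point nearest to $x$, then $|a-f(x')|\le L+\sqrt kL|y-x'|$. Hence, for every $x\in D$,

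$$\|y-x\|_4\le CL^2,\qquad\|a-F(x)\|_4\le CL^3.\tag{5}$$

The measures $\mathbb P_x$ form an exponential family, so the usual covariance formulae apply. With $\bar y=\mathbb E_xy$, they are

$$\begin{aligned}DF(x)v&=\mathbb E_x\big[(a-F(x))\;v\cdot(y-x)\big],\\ D^2F(x)(v,v)&=\mathbb E_x\big[(a-F(x))\,(v\cdot(y-\bar y))^2\big].\end{aligned}\tag{6}$$

In particular $\|DF\|\le CL^5$ and $\|D^2F\|\le CL^7$.

**Lemma 2.** *The map $\Phi$ is well defined and smooth on $D$, and $|\Phi-F|+\|D\Phi-DF\|\le L^{-20}$. For $x,x'\in D$ with $|x-x'|\le\delta/2$,*

$$\frac{|x-x'|}{2L}\le|\Phi(x)-\Phi(x')|\le2L|x-x'|.\tag{7}$$

**Proof.** By (5), $F(x)$ is within $CL^3$ of $M$. So $b=\Phi(x)$ is defined, and $\|a-b\|_4\le CL^3$. By (3), $\|(1-\Pi_b)(a-b)\|_2\le C\varepsilon L^6$. As $F(x)-b$ is normal to $M$ at $b$, taking the mean gives $|F(x)-b|\le C\varepsilon L^6$. Then (6) gives $\|(1-\Pi_b)DF(x)\|\le C\varepsilon L^8$. The first estimate now follows from the chain rule and (3).

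Put $\beta=L^{-14}$. Given $x\in D$ and a unit vector $v$, choose grid points $x_1,x_2$ within $C\beta$ of $x$, with $x_2-x_1=\beta v+O(L^{-30})$. Taylor's formula gives

$$f(x_2)-f(x_1)=\beta\big(DF(x)v+O(L^{-7})\big).$$

By (R1), $L^{-1}-CL^{-7}\le|DF(x)v|\le L+CL^{-7}$.

If $|x-x'|\le\beta$, then $\Phi(x')-\Phi(x)=DF(x)(x'-x)+O(L^{-7}|x-x'|)$, which gives (7). If $\beta\le|x-x'|\le\delta/2$, apply (R1) to the nearest grid points. The errors are at most $CL^{-20}\le CL^{-6}|x-x'|$. ∎

The second difficulty is that an edge need not be pulled inwards by its own sheet. At a re-entrant corner of the image, for example, the sheet pulls from nearly all sides. We shall find a suitable point by touching the sheet with a large ball, as in proofs of the maximum principle.

**Lemma 3.** *For each $x_0\in\partial D$ there is a point of $\operatorname{supp}\mu$ within $33L^{20}$ of $\Phi(x_0)$ which does not belong to $\Phi(D)$.*

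**Proof.** Put $b=\Phi(x_0)$, $r=L^{18}$, $s=16Lr$ and $B=D\cap\bar B(x_0,s)$. Let $E$ be the tangent space at $b$, and let $\Psi=\Pi_b(\Phi-b)$. By (3) and (7), on $D\cap\bar B(x_0,s+1)$ the map $\Psi$ is $2L$-Lipschitz and has a $4L$-Lipschitz inverse.

We claim that some $\zeta\in E$ with $|\zeta|\le r$ is at distance at least $r/(20L^2)$ from $\Psi(B)$. Suppose not. Extend $(\Psi|_B)^{-1}$ by Kirszbraun's theorem and project onto the convex set $B$, obtaining a $4L$-Lipschitz map $\psi:E\to B$. For $|\zeta|\le r$ we then have

$$|\Psi(\psi(\zeta))-\zeta|\le(8L^2+1)\,\frac r{20L^2}\le\frac r2 .$$

Let $v$ be the inward unit normal to a face of $D$ containing $x_0$. The continuous map $\zeta\mapsto\zeta-\Psi(\psi(\zeta)+v)$ has norm at most $r/2+2L\le r$ on the ball $|\zeta|\le r$. By Brouwer's theorem it has a fixed point. There $\Psi(\psi(\zeta)+v)=0$, so $\psi(\zeta)+v=x_0$. This is impossible, since $\psi(\zeta)+v$ is not on the chosen face. The claim is proved.

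Fix such a $\zeta$. Let $x_1\in B$ minimise $|\Psi(x)-\zeta|$, and call the minimum $\rho$. Then $r/(20L^2)\le\rho\le r$, so $|\Psi(x_1)|\le2r$ and $|x_1-x_0|\le s/2$. Put $e=(\zeta-\Psi(x_1))/\rho$. For $y\in B$, the inequality $|\Psi(y)-\zeta|\ge\rho$ gives

$$e\cdot(\Phi(y)-\Phi(x_1))\le\frac{|\Psi(y)-\Psi(x_1)|^2}{2\rho}\le\frac{40L^4}{r}\,|y-x_1|^2.\tag{8}$$

Consider $X=e\cdot(a-F(x_1))$, which has mean zero under $\mathbb P_{x_1}$. Suppose the lemma is false. If $(y,a)\in\operatorname{supp}\sigma$ and $y\in B$, then $|a-b|\le L+1+2Ls\le33L^{20}$, so $a\in\Phi(D)$. By Lemma 2, some point of $f(G)$ is within $2L^{-20}$ of $a$. Since $y$ is a winner, $|a-f(y)|\le2L^{-20}$. Thus $X$ exceeds the left side of (8) by at most $4L^{-20}$. By Lemma 1, the event $y\notin B$ has probability at most $e^{-s^2/16}$. Using (5), we find

$$\mathbb E_{x_1}|X|=2\,\mathbb E_{x_1}X_+\le CL^8/r+CL^{-20}+CL^3e^{-s^2/32}\le CL^{-10}.$$

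On the other hand, $D\Psi(x_1):\mathbb R^k\to E$ is an isomorphism whose inverse has norm at most $4L$. Hence $|D\Phi(x_1)^{\mathsf T}e|\ge1/(4L)$. By Lemma 2, (6), the Cauchy–Schwarz inequality and (5),

$$\frac1{25L^2}\le\big|\mathbb E_{x_1}[X(y-x_1)]\big|^2\le\mathbb E_{x_1}|X|\cdot\mathbb E_{x_1}\big[|X|\,|y-x_1|^2\big]\le CL^{-10}L^7 .$$

This is false for large $L$. ∎

## 3. An embedding theorem

We state the result in the original units. The *depth* of a point of the cube is its distance from the boundary.

**Theorem.** *Let $\mu$ be any probability measure on $M$, let $f$ be an $L$-regular equilibrium for $\mu$, and suppose that (2) holds. Then $\Phi:\mathbb I^k\to M$ is a smooth $2L$-Lipschitz immersion, within $w$ of $f$ on $G$, with the following properties.*

*(a) Every point of $\Phi(\partial\mathbb I^k)$ is within $L^{21}w$ of a point of $\operatorname{supp}\mu$ which $\Phi$ does not cover.*

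*(b) If $x$ has depth at least $L^{22}w$, then $\Phi(x')\ne\Phi(x)$ for every other $x'\in\mathbb I^k$.*

*(c) If $x$ has depth $t\ge2L^{22}w$, then for every $x'\in\mathbb I^k$,*

$$d(\Phi(x),\Phi(x'))\ge\frac{\min(|x-x'|,\,t/2)}{2L}.$$

**Proof.** The opening assertions and (a) are contained in Lemmas 2 and 3. For the rest we keep the units of Section 2.

By (7), $\Phi$ is a local diffeomorphism on the interior of $D$, and $\|D\Phi^{-1}\|\le2L$. So if $x$ has depth $t$, any path in $M$ which starts at $\Phi(x)$ and has length less than $t/(2L)$ lifts to a path from $x$, at most $2L$ times as long. In particular $\Phi(D)$ contains the open geodesic ball of radius $t/(2L)$ about $\Phi(x)$.

Let $Q$ be the cube of points of depth at least $L^{22}$. Points of $\Phi(Q)$ are at geodesic distance at least $L^{21}/2$ from $M\setminus\Phi(D)$. By Lemma 3, points of $\Phi(\partial D)$ are at geodesic distance at most $66L^{20}$ from that set. Hence $\Phi(Q)$ lies in one component $V$ of $M\setminus\Phi(\partial D)$. The map $\Phi:\Phi^{-1}(V)\to V$ is a proper local diffeomorphism, and therefore a covering map.

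Suppose that $x\in Q$ and $\Phi(x')=\Phi(x)$. Since $Q$ is simply connected, there is a continuous map $\tau:Q\to\Phi^{-1}(V)$ with $\Phi\circ\tau=\Phi$ and $\tau(x)=x'$. Follow $\tau$ by the nearest point retraction of $D$ onto $Q$. The composite has a fixed point $u$, by Brouwer's theorem, and

$$|\tau(u)-u|\le\sqrt kL^{22}\le\delta/2.$$

As $\Phi(\tau(u))=\Phi(u)$, (7) gives $\tau(u)=u$. By uniqueness of lifts, $\tau$ is the inclusion. So $x'=x$, which proves (b).

For (c), we may suppose that $d(\Phi(x),\Phi(x'))<t/(4L)$. Lift a shortest geodesic, starting from $x$. The lift stays in $Q$, so by (b) it ends at $x'$. Thus $|x-x'|\le2L\,d(\Phi(x),\Phi(x'))$. ∎

**Remark.** By (a), $\Phi$ is never onto: the edges of the grid stop short of closing up. If $k=1$, then $\Phi$ immerses an interval in a circle with a point removed, so it is 1–1 right up to the ends.

**Remark.** The shape of the neighbourhood matters. Replace $h$ by the tent function $\prod_i(1-|x_i|)_+$, and let $1/w$ be an integer dividing $N$. Take any smooth immersion $\varphi:\mathbb I^k\to M$, and let $\sigma$ be uniform on the pairs $(y,\varphi(y))$ with $y\in w\mathbb Z^k\cap\mathbb I^k$. The multilinear interpolant of these pairs satisfies (1), and each $y$ is a winner for $\varphi(y)$. Its local distortion stays bounded as $w\to0$. With this neighbourhood, therefore, any overlap at all can occur.

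## 4. Closed surfaces

Now let $k=2$. We say that the data *fill* $M$ if every point of $M$ is within $w$ of $\operatorname{supp}\mu$. A square can be immersed onto any closed surface if overlap is allowed. Without overlap there are obstructions.

**Proposition 1.** *Suppose that $M$ is diffeomorphic to the 2-sphere and that the data fill $M$. Then there is no $L$-regular equilibrium for any $L$ with $L_0\le L\le\min(W,1/w)^{1/30}$.*

Thus, when $\min(W,1/w)$ is large, every equilibrium on a sphere has either its local distortion, or its error of fit divided by $w$, greater than a fixed power of $\min(W,1/w)$.

**Proof.** Suppose there is one, and keep the units and notation of the last proof. Since $\Phi$ embeds $Q$, the set $\Delta=M\setminus\Phi(\operatorname{int}Q)$ is a closed disk with boundary $\Gamma=\Phi(\partial Q)$. By (R2), every point of $\Delta$ is within geodesic distance $CL^{23}$ of $\Gamma$.

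Identify $\Gamma$ with $\partial Q$, and measure the *separation* of two of its points along $\partial Q$. Call two points *linked* if both are nearest points of $\Gamma$, for the distance $d$, to a single point of $\Delta$, their *centre*. By (7), a link is either *short*, with separation at most $CL^{24}$, or *long*, with separation at least $L^{25}/2$.

Divide $\Gamma$ into three consecutive closed arcs. For each arc, the points of $\Delta$ having a nearest point on it form a closed set containing that arc. The three sets cover $\Delta$, so by the standard covering form of Sperner's lemma they have a common point. Thus there are three points, one on each arc, with a common centre. Taking three equal arcs shows that long links exist.

By compactness there is a long link of least separation $\ell$. Parametrise the shorter arc between its ends by $[0,\ell]$. Apply the last paragraph to $[\ell/8,\ell/2]$, $[\ell/2,7\ell/8]$ and the remaining arc. We obtain $u_1,u_2,u_3$, with centre $z$. By minimality the link $u_1u_2$ is short, so $|u_1-\ell/2|\le CL^{24}$. It follows that $u_1$ is linked to no point of $[0,\ell/8]\cup[7\ell/8,\ell]$, because such a link would be long and of separation less than $\ell$. In particular $u_3\notin[0,\ell]$.

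Join $u_1$ to $u_3$ through $z$, and join $0$ to $\ell$ through their centre, using shortest geodesics. Both paths lie in $\Delta$ and their ends interlace, so they meet. A common point has one of $u_1,u_3$ and one of $0,\ell$ among its nearest points. But a point other than $z$ on a shortest geodesic from $z$ to $\Gamma$ has only one nearest point, since shortest paths have no corners. So the common point is $z$, and $u_1$ is linked to $0$ or to $\ell$. This is a contradiction. ∎

If the limiting map is smooth, as is assumed in [1], we can say more.

**Proposition 2.** *Fix $L\ge L_0$. Let $f_j$ be $L$-regular equilibria for data which fill the closed surface $M$, with $w_j\to0$ and $W_j\to\infty$. Suppose that they converge, uniformly on their grids, to a smooth map $\varphi$ on $\mathbb I^2$. Then $M$ is a torus or a Klein bottle.*

**Proof.** The maps $\Phi_j$ converge uniformly to $\varphi$, which maps onto $M$ by (R2). Inequality (c) passes to the limit for every interior point $x$. So no interior point shares its image with another point of the square. Also $|D\varphi\,v|\ge|v|/(2L)$ in the interior, and by continuity everywhere. In particular the fibres of $\varphi$ are finite.

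Let $z\in\varphi(\partial\mathbb I^2)$ not be the image of a corner. Each preimage of $z$ lies on an edge, and contributes near $z$ one side of a smooth arc. These pieces have disjoint interiors and cover a neighbourhood of $z$. Each has area density $\frac12$ at $z$. So there are exactly two, and their boundary arcs coincide near $z$.

Give the square the metric pulled back by $\varphi$. We have paired its boundary points, with finitely many exceptions, in a way which preserves arc length and reverses the inward normal. The total geodesic curvature of its edges is therefore zero. If $\theta_1,\dots,\theta_4$ are the corner angles, the Gauss–Bonnet theorem for the square and for $M$ gives

$$2\pi\chi(M)=\theta_1+\theta_2+\theta_3+\theta_4-2\pi .$$

Since $\varphi$ is an immersion, $0<\theta_i<\pi$. Hence $|\chi(M)|<1$, and so $\chi(M)=0$. ∎

## 5. Two examples on the circle

We first show that our hypotheses can be met by the most natural data, and that the torus does occur in Proposition 2.

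**Proposition 3.** *Let $M\subset\mathbb R^{2k}$ be the product of $k$ round circles of length 1, with the uniform measure. For all small $w$ and all $W\ge w^{-2}$ there is an equilibrium which is $C$-bi-Lipschitz on pairs with $|x-x'|\le\frac12$ and comes within $Cw$ of every point of $M$. As $w\to0$ these equilibria converge uniformly to the standard parametrisation by angles.*

**Proof.** Products of equilibria are equilibria, as observed in [4], because $h$ factorises and winners are found co-ordinate by co-ordinate. So let $k=1$. Divide lengths by $w$, put $\ell=1/w$, and let $\gamma$ parametrise the circle by arc length.

Let $\mathcal K$ be the set of non-decreasing functions $\Theta:[0,\ell]\to[0,\ell]$ with $\Theta(\ell-x)=\ell-\Theta(x)$ almost everywhere. It is convex, and compact in the $L^1$ norm. Extend each $\Theta$ by $0$ on the left and by $\ell$ on the right. We regard $\Theta$ as assigning the attractor $\gamma(\theta)$, $0<\theta<\ell$, to the point $y(\theta)$, where $y$ is the generalised inverse of $\Theta$. Let $\mathbb E_x$ refer to the probability density $h(x-y(\theta))/p(x)$ on $[0,\ell]$, and put

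$$g(x)=\mathbb E_x\theta,\qquad F(x)=\mathbb E_x\gamma(\theta).$$

Then $g'=\operatorname{Cov}_x(\theta,y)\ge0$ and $g\in\mathcal K$. Let $\kappa(\Theta)\le\infty$ be the largest of $g(0)$, $1/g(0)$ and the maxima over $[0,\ell]$ of

$$1/g'(x)\qquad\text{and}\qquad\mathbb E_x\big(|\theta-g(x)|^4+|y-x|^4\big).$$

It depends continuously on $\Theta$.

*Step 1. There is an absolute constant $K$ such that, for small $w$, the bound $|\Theta-g|\le w^{3/2}$ a.e. on $[0,\ell]$ implies $\kappa(\Theta)\le K$.*

Integration by parts gives, for any number $b$,

$$\int_{\mathbb R}u\,h(u)\,(\Theta(t+u)-b)^2\,du=2p(t)(g(t)-b).\tag{9}$$

We use a finite-width counterpart of the first integral found in [6]:

$$J(t)=\iint_{x<t<x'}(x'-x)\,h(x'-x)\,(\Theta(x')-\Theta(x))^2\,dx\,dx'.$$

By (9), $J'=2p(g-\Theta)$ almost everywhere. Since $\int p\le C\ell$, the oscillation of $J$ on $[0,\ell]$ is at most $C\sqrt w$.

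Let $H$ be the supremum over $[0,\ell]$ of $\Theta(t+1)-\Theta(t-1)$. Then $H\ge1$. As $J(t)\ge c(\Theta(t+1)-\Theta(t-1))^2$, we have $J\ge cH^2$ throughout $[0,\ell]$. On the other hand, for $u>0$ the increment $\Theta(x+u)-\Theta(x)$ is at most $H(u+2)$, and its integral over $x$ is $u\ell$. Hence $\int J\le CH\ell$, and so $H\le C$.

For a large absolute constant $R$, the pairs with $x'-x>R$ therefore contribute at most half of $J(t)$. It follows that

$$c\le\Theta(t+R)-\Theta(t-R)\le C\qquad(0\le t\le\ell).$$

This bounds $p$ above and below, and bounds the fourth moments and $g(0)$ above. Finally, take three intervals of length $2R$ in $[0,\ell]$, separated by gaps of length 1 and within $10R$ of $x$. Under $\mathbb E_x$, the point $y$ falls in each with probability at least $c$. Values of $\theta$ assigned to the two outer intervals differ by at least $c$. For independent copies, $2g'(x)=\mathbb E_x[(\theta-\theta')(y-y')]$, and the integrand is non-negative. Hence $g'(x)\ge c$. Taking $x=0$ also gives $g(0)\ge c$.

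*Step 2. If $\kappa(\Theta)\le2K$ and $w$ is small, then the true winner for $\gamma(\theta)$ in the state $F|_G$ is almost everywhere unique and is non-decreasing in $\theta$. Its generalised inverse $\Theta^*$ satisfies $|\Theta^*-g|\le Cw^2$ almost everywhere on $[0,\ell]$.*

Expand $\gamma$ about $g(x)$, using $|\gamma''|\le Cw$, $|\gamma'''|\le Cw^2$ and the covariance formulae. We find that $F-\gamma\circ g$ and its first two derivatives are $O(w)$, and that the component of $F-\gamma\circ g$ along $\gamma'(g)$ is $O(w^2)$. So a winner $x$ for $\gamma(\theta)$ satisfies $|g(x)-\theta'|\le C_1$ for some $\theta'\in\{\theta,\theta\pm\ell\}$, where $C_1$ is a large constant.

Put $S(x,\theta')=F'(x)\cdot(\gamma(\theta')-F(x))$. Where $|g(x)-\theta'|\le C_1$ we have $\partial_{\theta'}S=g'+O(w)$, and $S(x,g(x))=O(w^2)$. So $S(x,\cdot)$ has a single zero $\alpha(x)=g(x)+O(w^2)$ in this range. At that zero $\partial_xS=-g'^2+O(w)$, whence $c\le\alpha'\le C$. Also $0<\alpha<\ell$. In this range the derivative of $|F(x)-\gamma(\theta')|^2$ in $x$ has the sign of $\alpha(x)-\theta'$.

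If $\theta'=\theta+\ell$, the only candidate is therefore $x=\ell$. It loses to $x=0$, because $F(\ell)$ is the reflection of $F(0)$ in the diameter through $\gamma(0)$, and $\gamma(\theta)$ is on the same side as $F(0)$. The case $\theta'=\theta-\ell$ is excluded in the same way. So on the whole interval the winner is $\alpha^{-1}(\theta)$, or the appropriate end if $\theta$ is outside the range of $\alpha$.

On a finite grid, an attractor with $\alpha(x_i)\le\theta\le\alpha(x_{i+1})$ is won by one of the consecutive points $x_i,x_{i+1}$. The winner changes at most once, from the first to the second, since $(F(x_{i+1})-F(x_i))\cdot\gamma'(\theta)>0$ there. The mesh is at most $w^2$, and Step 2 follows.

*Step 3. Existence.* Let $\eta(\Theta)$ be $2-\kappa(\Theta)/K$, truncated to $[0,1]$. The map

$$\Theta\mapsto(1-\eta)g+\eta\,\Theta^*,$$

read as $g$ when $\eta=0$, sends $\mathcal K$ to itself. It is continuous because winners are almost everywhere unique. By Schauder's theorem it has a fixed point. There $|\Theta-g|\le Cw^2$, so Step 1 gives $\eta=1$. Thus $\Theta=\Theta^*$, and $F|_G$ is an equilibrium. The stated bounds follow from $c\le g'\le C$, $g(0)\le K$ and the estimates for $F-\gamma\circ g$.

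*Step 4. The limit.* If $t$ is at least $\sqrt\ell$ from both ends, (9) with $b=g(t)$ gives

$$\int_{|u|\le\sqrt\ell}u\,h(u)\,(g(t+u)-g(t))^2\,du=O(w^2).$$

Fix $0<\beta<\frac12$ and put $\phi(x)=x+\beta x(\ell-x)/\ell$. Suppose $g-\phi$ had its maximum at such a $t$. Since both functions increase, the integral would be at most the same integral for $\phi$, which is at most $-c\beta w$. This is impossible for small $w$. So the maximum is within $\sqrt\ell$ of an end, and

$$g(x)\le x+\beta\ell/4+C\sqrt\ell.$$

Symmetry gives the corresponding lower bound. As $\beta$ is arbitrary, $\max|g(x)-x|=o(\ell)$. ∎

Our second example shows that $W$ must grow at least as a power of $L$ in the Theorem. The exponent 30 in the condition $W\ge L^{30}$ cannot be replaced by 1.

**Proposition 4.** *There are arbitrarily large $W$ such that, for arbitrarily small $w$, some finite set of equally spaced data on the circle has a $W$-regular equilibrium which winds nearly twice round the circle. It is asymptotically stable for the mean differential equation of the algorithm.*

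**Proof.** Let $\gamma$ parametrise the circle of length 1 by arc length. Choose a large odd $q$, and then a much larger odd $m$. Put

$$N=(m-1)q,\qquad w=\frac1{(m-1)\sqrt{2\log q}},\qquad W=\frac q{\sqrt{2\log q}} .$$

Use the co-ordinate $u=(m-1)x$, in which the mesh is $1/q$. For $0\le j<m$, assign the attractor $a_j=\gamma(2j/m)$ to the grid point $u=j$, with weight $1/m$. Define $f$ by (1). For fixed $q$ we have $F(u)=\gamma(2g(u)/m)+O(m^{-2})$, with the same error in the first derivative, where

$$g(u)=\sum_jj\,q^{-(u-j)^2}\Big/\sum_jq^{-(u-j)^2}.$$

Now $g'$ is $2\log q$ times the variance of $j$ under these weights. Hence $c\,q^{-1}\log q\le g'\le C\log q$, and $g'\ge c\log q$ within $1/q$ of a half-integer. Cancelling symmetric terms shows that $g(u)-u$ is $O(q^{-4})$ at interior integers, $O(q^{-2})$ at half-integers, and $O(q^{-1})$ at the two ends.

We must check the winners. The values of $g$ which lie over $a_j$ are $j+im/2$, $i\in\mathbb Z$.

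For $i=0$, the grid point $u=j$ is strictly the closest. At the ends this follows from monotonicity. In the interior, one grid step changes $g$ by at least $cq^{-2}\log q$, which is much more than $q^{-4}$.

For odd $i$ the value is a half-integer. Since $q$ is odd, no grid point brings $g$ within $cq^{-1}\log q$ of it, and this is much more than $|g(j)-j|$. For even $i\ne0$ the value is at least 1 from the range of $g$.

So for large $m$, the point $u=j$ is the unique winner for $a_j$, and $f$ is an equilibrium. The bounds on $g'$ give (R1) with $L=W$, indeed for all $|x-x'|\le\frac18$, and (R2) is clear. The parameter $2g/m$ runs from nearly 0 to nearly 2.

The winners are unchanged for states $\tilde f$ near $f$. There the mean equation is $d\tilde f(x)/dt=-p(x)(\tilde f(x)-f(x))$, with fixed $p(x)>0$, which proves stability. ∎

## 6. Summary and conclusions

For a Gaussian neighbourhood, and in the range (2), a Kohonen equilibrium which fits the data and is locally 1–1 with distortion at most $L$ is an embedding outside a thin collar. A free edge cannot come to rest in the middle of another sheet, because uncovered data are needed to hold it out. In this regime a square grid cannot fit a whole sphere, and a smooth limit can cover a closed surface only if its Euler characteristic is zero. Regular equilibria exist on the circle and on products of circles. Overlap can occur if the distortion is allowed to be as large as $W$, or if the Gaussian is replaced by a tent function.

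We have not shown that the algorithm converges, nor treated schedules in which the width tends to zero before equilibrium is reached. We also leave open whether the collar can be removed when $k\ge2$, whether the Klein bottle occurs in Proposition 2, and what the best exponents are.

## References

[1] Alder, M., R. Togneri, E. Lai and Y. Attikiouzel (1990). Kohonen's algorithm for the numerical parametrisation of manifolds. *Pattern Recognition Letters* 11, 313–319.

[2] Kohonen, T. (1988). *Self-Organization and Associative Memory.* Springer, Berlin.

[3] Cottrell, M. and J.-C. Fort (1987). Étude d'un processus d'auto-organisation. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1–20.

[4] Fort, J.-C. and G. Pagès (1995). On the a.s. convergence of the Kohonen algorithm with a general neighborhood function. *Ann. Appl. Probab.* 5, 1177–1216.

[5] Erwin, E., K. Obermayer and K. Schulten (1992). Self-organizing maps: stationary states, metastability and convergence rate. *Biol. Cybern.* 67, 35–45.

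[6] Ritter, H. and K. Schulten (1986). On the stationary state of Kohonen's self-organizing sensory mapping. *Biol. Cybern.* 54, 99–106.

[7] Cottrell, M., J.-C. Fort and G. Pagès (1998). Theoretical aspects of the SOM algorithm. *Neurocomputing* 21, 119–138.

[8] Celińska-Kopczyńska, D. and E. Kopczyński (2021). Non-Euclidean self-organizing maps. arXiv:2109.11769.

[9] Ball, J.M. (1981). Global invertibility of Sobolev functions and the interpenetration of matter. *Proc. Roy. Soc. Edinburgh A* 88, 315–328.

[10] Krömer, S. (2019). Global invertibility for orientation-preserving Sobolev maps via invertibility on or near the boundary. arXiv:1912.11086.

[11] Kovalsky, S.Z., N. Aigerman, I. Daubechies, M. Kazhdan, J. Lu and S. Steinerberger (2020). Non-convex planar harmonic maps. arXiv:2001.01322.
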